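\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{titlesec}

\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}{\normalfont\normalsize\scshape\centering}{\thesubsection.}{1em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Domain}{\mathcal D}

\title{\bfseries\Large Market tallies, one agent at a time:\\
a simpler proof of the count-check theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the main theorem of \citet{Vaccari2026}, which concerns finite markets with $K$ seller qualities and $L$ buyer types. By that theorem, a correctly certified statistic of the type counts exposes every lie by a single agent exactly when it separates neighboring market compositions. Such a statistic supports efficient trade in an ex post equilibrium, and if no composition is ruled out, the smallest one has $\max\{K,L\}$ values. All three claims follow from one observation: separation means that the statistic is a one-to-one function of each agent's type when the other types are held fixed. The proof needs no separate treatment of buyers and sellers and constructs no families of compositions. With no composition ruled out, the observation also shows that a certificate exposing every such lie cannot use fewer values by depending on identities.
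\end{abstract}

\section{Introduction}
\label{sec:introduction}

A trader who alone knows her type may profit from misstating it. The opportunity disappears if the institution that organizes trade can work out her type from what it already knows and from what everyone else says. For this, the institution needs only enough outside information to fill in one missing entry of the type profile.

\citet{Vaccari2026} studies a finite market in which the outside information is a certified statistic of the type counts, called a tally. Trade is called off unless the reports reproduce the tally. The main theorem identifies the tallies that catch every lie by a single agent, and shows that they make truthful, efficient trade an ex post equilibrium. When every composition of the market is possible, the smallest such tally has $\max\{K,L\}$ values, where $K$ counts seller qualities and $L$ counts buyer types.

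This paper proves that theorem in full by looking at one agent at a time. An example conveys the argument. Number three seller qualities $0,1,2$ and two buyer types $0,1$. Suppose that the sum of all types is certified to equal $2$ modulo $3$. If the types of everyone but one agent add up to $4$, then hers must be $1$. She has only one report that passes the check, so she gains nothing by lying. Three announcements are also needed, because an agent with three possible types cannot be identified from fewer. It plays no role whether she buys or sells, or how the other agents' types are distributed.

The general proof is the same. With the other types fixed, the tally becomes a function of a single type, and each part of the theorem is a statement about that function being one-to-one. The original proof is already elementary, and both the modular sum and the idea of varying one agent's type appear in it. The gain here is in the structure of the argument. One equivalence replaces the separate arguments for detection, for its converse, and for the two bounds on each side of the market.

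\subsection{Related literature}
\label{sec:literature}

The model, the mechanism, and Theorem~\ref{thm:main} are due to \citet{Vaccari2026}, whose proof is the only earlier proof of the whole statement that I know. \citet{BoukourasKoufopoulos2017} assume that the exact type counts are common knowledge and obtain unique implementation under single crossing and an anonymity condition. The viewpoint taken here comes from \citet{PostlewaiteSchmeidler1986}. They call information nonexclusive when each agent's information can be deduced from that of the others. A separating tally makes information nonexclusive once the certificate is counted as an additional source.

The combinatorial ideas belong to coding theory. It is classical that detecting one altered symbol is equivalent to recovering one erased symbol, and that a check sum does both. The lower bound is the distance-two case of the argument of \citet{Singleton1964}. For unordered data, \citet[Theorem~3]{KovacevicTan2018} prove that a multiset code detects a given number of substitutions exactly when it corrects that many deletions. This is the closest precedent for the observation used below. \citet{KreindelEtAl2026} discuss the modular sum as a single-deletion code for multisets. Recovering a symbol from a short message and side information is the problem of \citet{Witsenhausen1976}, and \citet{AlonOrlitsky1996} study its entropy version.

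The count of announcements can also be read as a chromatic number. On the unrestricted domain, the graph of market compositions is the Cartesian product of a seller graph and a buyer graph, and the chromatic number of a product is the larger of those of its factors \citep{Sabidussi1957}. Each factor can be colored by a modular sum, as \citet{FabilaMonroyEtAl2012} do for token graphs. That route still requires a coloring and a clique for each factor, as well as the product theorem. The proof below invokes none of the results in this subsection.

\section{Model}
\label{sec:model}

The setting is that of \citet{Vaccari2026}, with types named by their indices. The market has $N\geq1$ sellers, each holding one indivisible good, and $M\geq1$ buyers, each wanting at most one. Agent $h$ privately observes her type $\omega_h\in T_h$, where
\[
T_h=\{0,\ldots,K-1\}\ \text{ for a seller},\qquad
T_h=\{0,\ldots,L-1\}\ \text{ for a buyer},
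\]
and $K,L\geq1$. A seller's type is the quality of her good. A profile $\omega$ lists all the types. When agent $h$ is singled out, $(t,y)$ denotes the profile in which she has type $t$ and the others have the list of types $y$.

A good of quality $r$ is worth $c(r)$ to its seller and $v_\ell(r)$ to a buyer of type $\ell$. These are arbitrary, commonly known real numbers. A sale at price $p$ on date zero pays the seller $p-c(r)$ and the buyer $v_\ell(r)-p$. Later payoffs are discounted, and not trading pays zero. The \emph{surplus} of the pair is $v_\ell(r)-c(r)$.

A matching is a set of disjoint seller--buyer pairs, and it is \emph{efficient} if it maximizes the sum of their surpluses. For each profile, fix an efficient matching $x^*(\omega)$ in which every pair has positive surplus. One exists because discarding the other pairs never lowers the sum.

\subsection{Censuses and tallies}
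\label{sec:tallies}

The \emph{census} $C(\omega)=(n,m)$ lists the number $n_r$ of sellers of each quality $r$ and the number $m_\ell$ of buyers of each type $\ell$. The true census is known to lie in a nonempty set $\Domain$ of censuses, called the \emph{domain}. A profile is \emph{admissible} if its census lies in $\Domain$. The domain is \emph{unrestricted} if every profile is admissible.

\begin{definition}
A \textbf{tally} is a function $\phi$ on $\Domain$. The values it takes are its \textbf{announcements}.
\end{definition}

\begin{definition}
Two censuses in $\Domain$ are \textbf{one-agent neighbors} if moving one unit between two different seller counts, or between two different buyer counts, turns one into the other. A tally is \textbf{separating} if it never gives one-agent neighbors the same announcement.
\end{definition}

\section{Analysis}
\label{sec:analysis}

\subsection{The count-check theorem}
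\label{sec:theorem}

At an admissible true profile $\omega$, the \emph{count-check mechanism} for $\phi$ has three stages.
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2em]
\item An outside source correctly announces $z=\phi(C(\omega))$.
\item Every agent $h$ submits a report $\hat\omega_h\in T_h$. The reports \emph{pass} if $\hat\omega$ is admissible and $\phi(C(\hat\omega))=z$. Otherwise they are \emph{rejected}, and no goods or money change hands.
\item If the reports pass, the pairs in $x^*(\hat\omega)$ trade at date zero. In each pair $(i,j)$, buyer $j$ pays seller $i$ the price $\frac12[v_{\hat\omega_j}(\hat\omega_i)+c(\hat\omega_i)]$. There are no other payments.
\end{enumerate}

A false report is \emph{unilateral} if all other agents tell the truth. Truthful reporting is an \emph{ex post equilibrium} if no unilateral false report raises its sender's payoff at any admissible profile. An outcome is \emph{ex post individually rational} if nobody's payoff is negative.

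\begin{theorem}[\citealp{Vaccari2026}]
\label{thm:main}
Let $\phi$ be a tally on a domain $\Domain$, and let $R=\max\{K,L\}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item When $\phi$ is separating, the count-check mechanism has truthful reporting as an ex post equilibrium. At each admissible $\omega$, this equilibrium executes $x^*(\omega)$ at date zero, is ex post individually rational, and has balanced transfers.
\item Separation of $\phi$ is necessary and sufficient for every unilateral false report to be rejected at every admissible profile.
\item If $\Domain$ is unrestricted, every separating tally has at least $R$ announcements, and the modular tally
\begin{equation}
\phi(n,m)=\left(\sum_{r=0}^{K-1}r\,n_r+\sum_{\ell=0}^{L-1}\ell\,m_\ell\right)\bmod R
\label{eq:modular}
\end{equation}
is separating and has exactly $R$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:proofs}. It studies the map that sends one agent's type to the announcement, with the other types held fixed. Separation says that every such map is one-to-one. An agent then has a single report that passes, which gives parts (i) and (ii). A one-to-one map has as many values as arguments, and a cyclic shift is one-to-one, which gives part (iii).

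\subsection{Comparison with the original proof}
\label{sec:comparison}

The proof in \citet[Appendix~A.1]{Vaccari2026} works with pairs and families of censuses. It shows that separation implies rejection as part of the incentive argument, and proves the converse separately by contradiction. For the upper bound, it computes the change in the tally caused by a seller and by a buyer, and bounds each change to show that it is nonzero modulo $R$. For the lower bound, it builds one family of $K$ censuses and another of $L$ censuses, each consisting of pairwise neighbors.

In the present proof, counts are translated into individual types once, at the start. After that, the two directions of part (ii) are a single statement. The upper bound involves no differences of indices, and the lower bound involves no choice of censuses. Buyers and sellers never form separate cases. The maximum of $K$ and $L$ appears simply as the size of the largest type set.

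\section{Discussion and extensions}
\label{sec:discussion}

The argument shows how little of the market model the theorem needs. The incentive claim uses the trading rule only through the fact that truthful payoffs are nonnegative. It therefore holds for any rule with that property, provided that rejection still pays zero.

The lower bound does not use the anonymity of the tally. Appendix~\ref{app:extensions} shows that, on the unrestricted domain, a certificate that rejects every unilateral false report needs $R$ values even if it may depend on who has which type. Anonymity thus costs nothing by this measure. The same appendix treats one case of the entropy-minimization problem posed in \citet[Appendix~B.5]{Vaccari2026}. On the unrestricted domain with independent and uniformly distributed types, the modular tally is optimal. No claim of optimality is made for other priors.

The limits of the original theorem remain. Truthful reporting need not be the only equilibrium, and a joint lie may pass. The lower bound applies to checks that reject every unilateral false report, including reports that no agent would want to make.

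\section{Conclusion}
\label{sec:conclusion}

A separating tally is one from which any single agent's type can be recovered, given the types of the others. Read in this way, the three parts of the count-check theorem have one source. Recoverability leaves each agent one report that passes. On the unrestricted domain it requires as many announcements as the largest type set has elements, and a sum modulo that number provides it.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an agent $h$ and a list $y$ of the other agents' types, put
\[
f_{h,y}(t)=\phi(C(t,y)),
\]
defined for those $t\in T_h$ that make $(t,y)$ admissible. The pairs of one-agent neighbors are exactly the pairs $C(t,y),C(t',y)\in\Domain$ with $t\neq t'$, as $h$ and $y$ vary. Indeed, changing one agent's type moves one unit between two counts on her side. Every such move from a census arises in this way, by taking a profile with that census and an agent in the count that falls. Hence
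\begin{equation}
\phi\text{ is separating}\iff\text{every }f_{h,y}\text{ is one-to-one}.
\label{eq:key}
\end{equation}

\emph{Part (ii).} If the true profile is $(t,y)$ and the others report $y$, agent $h$'s report $t'$ passes exactly when $f_{h,y}(t')$ is defined and equals $f_{h,y}(t)$. So the right side of \eqref{eq:key} says precisely that no unilateral false report passes.

\emph{Part (i).} Truthful reports pass, so $x^*(\omega)$ is executed at date zero. Each payment stays within a pair and leaves both partners half of their positive surplus, while unmatched agents get zero. Thus transfers balance and truth pays at least zero. By (ii), a unilateral false report pays zero.

\emph{Part (iii).} Now $f_{h,y}$ is defined on all of $T_h$. Some agent has $R$ types, so by \eqref{eq:key} a separating tally takes at least $R$ values. The tally \eqref{eq:modular} takes at most $R$ values and equals the sum of all agents' types modulo $R$. Each of its maps $f_{h,y}$ is therefore a cyclic shift of $\{0,\ldots,R-1\}$ restricted to $T_h$, and so is one-to-one. By \eqref{eq:key}, this tally is separating.
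\end{proof}

\section{Extensions}
\label{app:extensions}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let the domain be unrestricted. A \emph{certificate} is any function $\sigma$ of the type profile, and reports $\hat\omega$ pass at the true profile $\omega$ if $\sigma(\hat\omega)=\sigma(\omega)$. A tally is the special case $\sigma=\phi\circ C$. Write $H$ for Shannon entropy in bits and $\omega_{-h}$ for the types of the agents other than $h$.

\begin{proposition}
\label{prop:certificates}
On the unrestricted domain, let $\sigma$ be a certificate that rejects every unilateral false report at every profile. Then $\sigma$ takes at least $R=\max\{K,L\}$ values, and
\begin{equation}
H(\sigma(\omega))\geq H(\omega_h\mid\omega_{-h})
\label{eq:entropy}
\end{equation}
for every prior over profiles and every agent $h$. If types are independent and each $\omega_h$ is uniform on $T_h$, the least entropy of such a certificate is $\log_2R$, and the modular tally attains it.
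\end{proposition}

\begin{proof}
The hypothesis says that $t\mapsto\sigma(t,y)$ is one-to-one on $T_h$ for every $h$ and $y$. Taking an agent with $R$ types gives the first claim. Given $\omega_{-h}$, the variables $\sigma(\omega)$ and $\omega_h$ determine each other. Since conditioning cannot increase entropy,
\[
H(\sigma(\omega))\geq H(\sigma(\omega)\mid\omega_{-h})=H(\omega_h\mid\omega_{-h}).
\]
With independent uniform types and an agent who has $R$ types, the right side equals $\log_2R$. By Theorem~\ref{thm:main}, the modular tally satisfies the hypothesis and takes $R$ values, so its entropy is at most $\log_2R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and Orlitsky(1996)]{AlonOrlitsky1996}
Alon, N. and A. Orlitsky (1996).
Source coding and graph entropies.
\emph{IEEE Transactions on Information Theory} 42(5), 1329--1339.

\bibitem[Boukouras and Koufopoulos(2017)]{BoukourasKoufopoulos2017}
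Boukouras, A. and K. Koufopoulos (2017).
Efficient allocations in economies with asymmetric information when the realized frequency of types is common knowledge.
\emph{Economic Theory} 64(1), 75--98.

\bibitem[Fabila-Monroy et~al.(2012)]{FabilaMonroyEtAl2012}
Fabila-Monroy, R., D. Flores-Pe\~naloza, C. Huemer, F. Hurtado, J. Urrutia, and D.~R. Wood (2012).
Token graphs.
\emph{Graphs and Combinatorics} 28(3), 365--380.

\bibitem[Kova\v{c}evi\'c and Tan(2018)]{KovacevicTan2018}
Kova\v{c}evi\'c, M. and V.~Y.~F. Tan (2018).
Codes in the space of multisets---coding for permutation channels with impairments.
\emph{IEEE Transactions on Information Theory} 64(7), 5156--5169.
Theorem numbering follows arXiv:1612.08837.

\bibitem[Kreindel et~al.(2026)]{KreindelEtAl2026}
Kreindel, A., I. Barouch Essayag, and A.~L. Zabokritskiy (2026).
Multiset deletion codes: cyclic syndrome constructions, bounds, and exact results.
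arXiv:2601.05636.

\bibitem[Postlewaite and Schmeidler(1986)]{PostlewaiteSchmeidler1986}
Postlewaite, A. and D. Schmeidler (1986).
Implementation in differential information economies.
\emph{Journal of Economic Theory} 39(1), 14--33.

\bibitem[Sabidussi(1957)]{Sabidussi1957}
Sabidussi, G. (1957).
Graphs with given group and given graph-theoretical properties.
\emph{Canadian Journal of Mathematics} 9, 515--525.

\bibitem[Singleton(1964)]{Singleton1964}
Singleton, R.~C. (1964).
Maximum distance $q$-nary codes.
\emph{IEEE Transactions on Information Theory} 10(2), 116--118.

\bibitem[Vaccari(2026)]{Vaccari2026}
Vaccari, F. (2026).
Market tallies: minimal information for efficient trade.
arXiv:2607.19140.

\bibitem[Witsenhausen(1976)]{Witsenhausen1976}
Witsenhausen, H.~S. (1976).
The zero-error side information problem and chromatic numbers.
\emph{IEEE Transactions on Information Theory} 22(5), 592--593.

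\end{thebibliography}

\end{document}
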